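\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{hyperref}
\DontPrintSemicolon

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\DeclareMathOperator{\dist}{d}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\exc}{ex}
\DeclareMathOperator{\Ex}{\mathbb{E}}
\newcommand{\relabel}{\textnormal{\texttt{relabel}}}

\title{The Price of Low Load in Tree-Supported Decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a tree-supported decomposition, as defined by Becker, Emek, and Lenzen, every cluster is spanned by a tree of small diameter that may leave the cluster. The load is the largest number of trees that share an edge. The notion lies between weak and strong diameter, but on worst-case $n$-vertex graphs all three have the same loss $\Theta(\log n)$ in the edge cutting probability. We ask what low load costs on a graph that has weak diameter decompositions of loss $\beta$ at every diameter.

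For every load $L$ with $\ln n\le L\le n$, we determine the worst case over such graphs up to constant factors in the loss and in $\beta$. For $L=\ln n$ the answer is $\min_{k\in\mathbb{N}}\beta^{(k-1)/2}(\ln n)^{1/k}$. For a sufficiently large constant $\beta$ this is $\exp(\Theta(\sqrt{\log\log n}))$, which is unbounded and yet smaller than every power of $\log n$. To guarantee constant loss on these graphs, load $n^{\Omega(1)}$ is necessary and sufficient. The lower bound holds for graphs whose metric is within a factor $O(\beta)$ of an ultrametric. It also separates load $2$ from strong diameter. The upper bound technique further turns weak padded decompositions at all diameters into strong diameter sparse covers.
\end{abstract}

\section{Introduction}

Let $G=(V,E,\ell)$ be a connected graph with positive edge lengths and at most $n$ vertices. A \emph{decomposition} splits $V$ into disjoint \emph{clusters}, and it \emph{cuts} the edges that join different clusters. A random decomposition has \emph{loss $\lambda$ at diameter $\Delta$} if its clusters always have diameter at most $\Delta$ and each edge $e$ is cut with probability at most $\lambda\ell_e/\Delta$.

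This definition depends on how the diameter of a cluster $C$ is measured. The \emph{weak} diameter uses distances in $G$, and the \emph{strong} diameter uses distances in the induced subgraph $G[C]$. Becker, Emek, and Lenzen~\cite{BEL20} work with a third option. In a \emph{tree-supported decomposition (TSD)}, each cluster $C$ comes with a \emph{supporting tree} $T_C\subseteq G$ that contains $C$, and the diameter bound applies to $T_C$. The \emph{load} of an edge is the number of supporting trees containing it, and the load of the TSD is the maximum over all edges. Up to a factor of two in the diameter, weak decompositions are TSDs of unrestricted load, and strong decompositions are TSDs whose trees are vertex-disjoint. Low load is what allows all clusters to communicate at the same time.

Every graph has strong decompositions of loss $O(\log n)$, and some graphs require loss $\Omega(\log n)$ even for weak diameter~\cite{Bar96}. So the worst case over all graphs cannot distinguish the three notions. Many graphs, however, decompose far better. Call $G$ \emph{$\beta$-decomposable} if it has a weak decomposition of loss $\beta$ at every diameter. This is a property of the metric alone, whereas load depends on the edges that realize the metric. We therefore ask:
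\begin{center}
\emph{What loss can a TSD of load $L$ achieve on a $\beta$-decomposable graph?}
\end{center}
To our knowledge, for polylogarithmic $L$ nothing was known beyond the bounds $\Omega(\min\{\beta,\log n\})$ and $O(\log n)$.

\subsection{Our Contribution}

The answer turns out to lie strictly between these bounds. For $\beta\ge2$, $x\ge1$, and $2\le L\le n$, define
\[
\Phi(\beta,x)=\min_{k\in\{1,2,\dots\}}\beta^{(k-1)/2}x^{1/k},
\qquad
\Lambda(\beta,n,L)=\min\Big\{\Phi(\beta,\ln n),\ \beta\cdot\Phi\Big(\beta,\frac{\ln n}{\ln L}\Big)\Big\}.
\]
The first terms in the definition of $\Phi$ are $x$, $\sqrt{\beta x}$, and $\beta x^{1/3}$. In general, $\Phi(\beta,x)$ is within a factor $\sqrt\beta$ of $\exp(\sqrt{2\ln\beta\ln x})$. Throughout, $\beta\ge2$, the number $n$ exceeds a suitable absolute constant, and the hidden constants in the theorems are absolute.

\begin{theorem}\label{thm:upper}
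Let $G$ be a $\beta$-decomposable graph on at most $n$ vertices, and let $\Delta>0$. At diameter $\Delta$, the graph $G$ has
\begin{enumerate}
\item[(a)] a random TSD of load $\exp(O(\sqrt{\log\log n}))$ and loss $O(\Phi(64\beta,\ln n))$; and
\item[(b)] for each $L$ with $\ln n\le L\le n$, a random TSD of load at most $L$ and loss $O(\Lambda(64\beta,n,L))$.
\end{enumerate}
The load bounds also hold for the number of trees containing any one vertex.
\end{theorem}

The construction runs in expected polynomial time, given a way to sample the weak decompositions. Its loss is optimal up to constant factors in the loss and in $\beta$.

\begin{theorem}\label{thm:lower}
For all $\beta$, $n$, and $2\le L\le n$, there are a $15\beta$-decomposable graph $G$ on at most $n$ vertices and a diameter at which every random TSD of $G$ with load at most $L$ has loss $\Omega(\Lambda(\beta,n,L))$. This remains true if only the expected load of each edge is bounded by $L$. The metric of $G$ is within a factor $15\beta$ of an ultrametric.
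\end{theorem}

For example, let $\beta\ge30$ be constant. With load $\ln n$, the order of load used in~\cite{BEL20}, the optimal loss over $\beta$-decomposable graphs is
\[
\exp\big(\Theta(\sqrt{\log\log n})\big).
\]
It still has this form with load $\exp((\ln n)^{0.99})$, and it is bounded if and only if the load is $n^{\Omega(1)}$. When $\beta$ is a fixed power of $\ln n$, the minimizing $k$ is bounded, so the two theorems match up to a constant factor. For $\beta=\sqrt{\ln n}$ and load $\ln n$, they give $\Theta(\log^{3/4}n)$.

\paragraph{Strong Diameter.}
Theorem~\ref{thm:lower} separates low load from weak diameter. A variant of the same graph separates low load from strong diameter.

\begin{theorem}\label{thm:two}
For all $\beta$ and $n$, some graph on at most $n$ vertices has a TSD of load at most $2$ and loss $15\beta$ at every diameter, while at some diameter all of its random strong decompositions have loss $\Omega(\Phi(\beta,\ln n))$.
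\end{theorem}

We do not know a matching upper bound for strong decompositions. If clusters may overlap, however, our technique does give strong diameter. A \emph{strong cover} with diameter $\Delta$, \emph{padding} $\lambda$, and \emph{overlap} $L$ is a family of sets of strong diameter at most $\Delta$ such that each ball of radius $\Delta/\lambda$ lies in some set and each vertex lies in at most $L$ sets. Call $G$ \emph{$\beta$-padded} if, for every $r>0$, it has a random decomposition of weak diameter at most $r$ in which each ball of radius $r/(4\beta)$ lies in one cluster with probability at least $3/4$.

\begin{theorem}\label{thm:cover}
Let $\ln^5n\le L\le n$ and $\kappa=\ln n/\ln L$. At every diameter, every $\beta$-padded graph on at most $n$ vertices has a strong cover with overlap $L$ and padding $O(\Phi(64\beta,\kappa))$. For some $15\beta$-padded graph on at most $n$ vertices and some diameter, overlap $L$ requires padding $\Omega(\Phi(\beta,\kappa)/\beta)$.
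\end{theorem}

In this range of $L$, the covers of Awerbuch and Peleg~\cite{AP90} for general graphs have padding $O(\kappa)$. For constant $\beta$, we reduce this to $\exp(O(\sqrt{\log(2\kappa)}))$.

\paragraph{Techniques.}
When $e^h$ clusters compete by exponential shifts~\cite{MPX13} and may grow by a distance $\delta$, a ball of radius $r$ meets only about $e^{O(hr/\delta)}$ of them. We confine a new competition to each cluster of a weak decomposition of diameter $r$, so that only these few clusters take part, and we repeat at smaller scales. Each stage adds one to the load and divides $r$ by $O(\beta)$. The factor $r/\delta$ gained in the exponent improves geometrically from stage to stage. Hence $k$ stages cost a factor $\beta^{O(k)}$ in the loss but divide $h$ by roughly $\beta^{k^2/2}$.

The lower bound nests graphs of high girth, one for each stage. A tree can span an inner graph only by entering it many times, and we charge all entries but the first to bottleneck edges.

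\subsection{Structure of this Paper}

Section~\ref{sec:prelim} collects the tools. Section~\ref{sec:relabel} presents the relabeling routine, from which Section~\ref{sec:tsd} derives Theorem~\ref{thm:upper}. Section~\ref{sec:lower} proves Theorems~\ref{thm:lower} and~\ref{thm:two}. Section~\ref{sec:apps} treats covers and projected trees, and Section~\ref{sec:related} discusses related work.

\section{Preliminaries}\label{sec:prelim}

We write $\dist_H$ for distance in $H$ and $\comp(H)$ for the number of components of $H$, and we put $y^+=\max\{y,0\}$. We fix an order on $V$ and one shortest path between each pair of vertices. The \emph{leader} of a cluster is its first vertex. A decomposition \emph{cuts} a path or a set if that path or set is not contained in one cluster.

\begin{observation}\label{obs:phi}
We have $\beta^{-1/2}e^{\sqrt{2\ln\beta\ln x}}\le\Phi(\beta,x)\le e^{\sqrt{2\ln\beta\ln x}}$, and the minimum defining $\Phi$ is attained at some $k\le1+\sqrt{2\ln x/\ln\beta}$.
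\end{observation}
\begin{proof}
This is clear for $x=1$. Otherwise, the function $\frac{k-1}{2}\ln\beta+\frac1k\ln x$ is convex for real $k>0$ and is minimized at $k^*=\sqrt{2\ln x/\ln\beta}$. Evaluate it at $k^*$ and at $\lceil k^*\rceil$.
\end{proof}

\paragraph{Races.}
We use the exponential shifts of Miller, Peng, and Xu~\cite{MPX13}, with sets in place of single centers. Suppose that some vertices of a graph $H$ carry a label, and let $A_c\neq\emptyset$ be the set of vertices with label $c$. A \emph{race in $H$ at rate $\theta$} draws, for each label $c$, an independent exponential \emph{shift} $\sigma_c$ of mean $1/\theta$. For a vertex $w$ whose component contains a labeled vertex, put
\[
f_c(w)=\sigma_c-\dist_H(w,A_c),\qquad \gap_c(w)=\max_{c'}f_{c'}(w)-f_c(w).
\]
Almost surely, exactly one label has gap $0$ at $w$. This label \emph{wins} $w$. Let $Z_y(w)$ be the number of labels with gap at most $y$ at $w$. In components without labels, put $Z_y(w)=0$. The following facts are standard; the third is due to Miller, Peng, Vladu, and Xu~\cite{MPVX15}.

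\begin{lemma}\label{lem:race}
In a race at rate $\theta$, the following hold.
\begin{enumerate}
\item[(i)] If $c$ wins $w$, then $c$ wins every vertex on a shortest path in $H$ from $w$ to $A_c$.
\item[(ii)] If $c$ wins $w$, then $\gap_c(u)\le2\dist_H(u,w)$ for all $u$ in the component of $w$.
\item[(iii)] For every integer $j\ge0$, we have $\Pr[Z_y(w)>j]\le(1-e^{-\theta y})^j$. Consequently,
\[
\Ex[Z_y(w)]\le e^{\theta y},\qquad \Pr[Z_y(w)>1]\le\theta y,\qquad \Pr\big[Z_y(w)>\lceil pe^{\theta y}\rceil\big]\le e^{-p}\quad(p>0).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The finite functions $f_c$ and their maximum are $1$-Lipschitz, which gives (ii). Along a shortest path to $A_c$, the function $f_c$ increases at unit speed, which gives (i). For (iii), we may assume that more than $j$ of the values $f_c(w)$ are finite. Condition on the $(j+1)$-st largest value $a$ and on which $j$ labels have larger values. By memorylessness, each of these exceeds $a+y$ with probability at least $e^{-\theta y}$, independently. The event $Z_y(w)>j$ requires that none does.
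\end{proof}

\paragraph{Graphs of High Girth.}
By a theorem of Erd\H{o}s and Sachs~\cite{ES63}, for all integers $d,g\ge3$ there is a connected $d$-regular graph with girth at least $g$ and at most $d^g$ vertices. If the girth is at least $2j+2$, then every ball of radius $j$ hops induces a tree.

\section{Relabeling Across Scales}\label{sec:relabel}

This section describes the routine \relabel{} (Algorithm~\ref{alg:relabel}). It needs only the following property of $G$.
\begin{itemize}
\item[$(*)$] For every $y>0$, there is a random decomposition of weak diameter at most $y$ that cuts each path of length at most $y/(4\beta)$ with probability at most $1/4$.
\end{itemize}
The decompositions witnessing that $G$ is $\beta$-decomposable satisfy $(*)$, by a union bound over the edges of the path. So do those witnessing that $G$ is $\beta$-padded.

The parameters are an integer $k\ge1$, a length $\delta>0$, and a number $h$ with $4\le h\le\ln n$. Define $r$ by
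\begin{equation}\label{eq:r}
\frac{\delta}{r}=8\,(4\beta)^{(k-1)/2}\Big(\frac{\ln n}{h}\Big)^{1/k},
\end{equation}
so that $r\le\delta/8$. Put $r_i=(4\beta)^{k-i}r$ for $1\le i\le k$. Starting from $h_0=\ln n$, define
\[
\theta_i=2h_i/\delta,\qquad h_{i+1}=4\theta_ir_{i+1}\qquad(0\le i<k).
\]
Then $h_k=(8r/\delta)^k(4\beta)^{k(k-1)/2}\ln n=h$, and hence
\begin{equation}\label{eq:theta}
\theta_{k-1}=\frac{h}{4r}.
\end{equation}
The ratios $h_{i+1}/h_i=8r_{i+1}/\delta$ decrease with $i$. So the smallest $h_i$ is $h_0$ or $h_k$, and $h_i\ge4$ for all $i$.

For each label $c\in V$, the routine maintains a subgraph $S_c$ of $G$. Nothing is ever removed from $S_c$: a vertex that changes its label stays there as a relay, as in the Steiner trees of Rozho\v{n} and Ghaffari~\cite{RG20}.

\begin{algorithm}[ht]
\caption{\relabel$(G,k,\delta,h)$}\label{alg:relabel}
$P_0:=\{V\}$; sample $P_1,\dots,P_{k-1}$ independently by $(*)$, with $y=r_i$ for $P_i$\;
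give each $c\in V$ the label $c$, and let $S_c$ consist of the vertex $c$\;
\For{stage $i=0,\dots,k-1$}{
  \ForEach{$W\in P_i$ containing a labeled vertex}{
    run a race in $G[W]$ at rate $\theta_i$, where $A_c\subseteq W$ are the current label classes\;
    \eIf{some shift exceeds $\delta$}{
      erase all labels in $W$\label{line:void}\;
    }{
      give each labeled $v\in W$ the label $c$ that wins it, and add to $S_c$ a shortest path in $G[W]$ from $v$ to $A_c$\label{line:move}\;
    }
  }
  \If{$i<k-1$}{
    erase the label of each vertex whose fixed path to its leader in $P_{i+1}$ is cut by $P_i$\label{line:path}\;
    erase all labels in each cluster of $P_{i+1}$ that still has more than $e^{h_{i+1}}$ distinct labels\label{line:many}\;
  }
}
\end{algorithm}

\begin{theorem}\label{thm:relabel}
If $G$ satisfies $(*)$, then the output of \relabel{} has the following properties.
\begin{enumerate}
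\item The graph $S_c$ contains every vertex that ever had label $c$, and $\dist_{S_c}(c,w)\le k\delta$ for all $w\in S_c$.
\item If $w\in S_c$, then $w=c$ or $c$ wins $w$ in one of the $k$ stages.
\item Let $v\in V$, and let $X\subseteq V$ be a fixed set that $P_{k-1}$ cuts with probability at most $1/4$. With probability at least $2^{-k}$, the vertex $v$ is labeled at the end and $P_{k-1}$ does not cut $X$.
\end{enumerate}
\end{theorem}

\paragraph{Analysis.}
Consider a path added in Line~\ref{line:move}. The previous label $c'$ of $v$ satisfies $f_{c'}(v)\ge0$. Thus $f_c(v)\ge0$, and the path has length at most $\sigma_c\le\delta$. It ends in $A_c$, which was contained in $S_c$ before the stage. Property~1 follows by induction. Property~2 is Lemma~\ref{lem:race}(i).

For Property~3, fix $v$. For $0\le i<k-1$, let $\mathcal{E}_i$ be the event that $P_i$ does not cut the path from $v$ to its leader in $P_{i+1}$. Let $\mathcal{E}_{k-1}$ be the event that $P_{k-1}$ does not cut $X$.

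\begin{lemma}\label{lem:events}
The events $\mathcal{E}_0,\dots,\mathcal{E}_{k-1}$ all occur with probability at least $(3/4)^k$.
\end{lemma}
\begin{proof}
Reveal the decompositions in the order $P_{k-1},P_{k-2},\dots,P_0$. We have $\Pr[\mathcal{E}_{k-1}]\ge3/4$. Once $P_{i+1}$ is known, the path in $\mathcal{E}_i$ is fixed, and its length is at most $r_{i+1}$. For $i\ge1$, this bound equals $r_i/(4\beta)$, so $\mathcal{E}_i$ has conditional probability at least $3/4$ by $(*)$. The event $\mathcal{E}_0$ always occurs.
\end{proof}

\begin{lemma}\label{lem:survive}
Condition on decompositions for which all these events occur, and on any outcome of the stages before stage $i$ that leaves $v$ labeled. Then $v$ is labeled after stage $i$ with probability at least $2/3$.
\end{lemma}
\begin{proof}
Let $W\in P_i$ contain $v$. At most $e^{h_i}$ labels take part in the race in $G[W]$, by Line~\ref{line:many} or, for $i=0$, because $e^{h_0}=n$. Hence Line~\ref{line:void} applies to $W$ with probability at most $e^{h_i}e^{-\theta_i\delta}=e^{-h_i}\le e^{-4}$. This suffices if $i=k-1$.

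Otherwise, let $W'\in P_{i+1}$ contain $v$, and let $z$ be its leader. By $\mathcal{E}_i$, we have $z\in W$, and Line~\ref{line:path} does not affect $v$. Suppose that $u\in W'$ is labeled after Line~\ref{line:path}. Its path to $z$ lies in one cluster of $P_i$, which must be $W$. Thus $\dist_{G[W]}(u,z)\le r_{i+1}$, and by Lemma~\ref{lem:race}(ii), the label of $u$ has gap at most $2r_{i+1}$ at $z$. So $W'$ has at most $Z_{2r_{i+1}}(z)$ distinct labels. By Lemma~\ref{lem:race}(iii) and Markov's inequality,
\[
\Pr\big[Z_{2r_{i+1}}(z)>e^{h_{i+1}}\big]\le e^{2\theta_ir_{i+1}-h_{i+1}}=e^{-h_{i+1}/2}\le e^{-2}.
\]
The claim follows because $e^{-4}+e^{-2}<1/3$.
\end{proof}

Since $(3/4)^k(2/3)^k=2^{-k}$, Lemmas~\ref{lem:events} and~\ref{lem:survive} complete the proof of Theorem~\ref{thm:relabel}.

\section{Tree-Supported Decomposition}\label{sec:tsd}

We now prove Theorem~\ref{thm:upper}. The algorithm has two variants, one for each term of $\Lambda$. Variant~A uses $h=4$. Variant~B assumes $\ln^5n\le L\le n$ and uses $h=\frac12\ln L$.

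In both variants, let $k$ attain the minimum in $\Phi(64\beta,\ln n/h)$, and put $\delta=\Delta/(2k+4)$. By Observation~\ref{obs:phi}, $k=O(\sqrt{\log\log n})$. Since $2^k(k+2)=O(16^{(k-1)/2})$, Equation~\eqref{eq:r} gives
\begin{equation}\label{eq:loss}
2^k\Delta/r=O\big(\Phi(64\beta,\ln n/h)\big).
\end{equation}

\paragraph{Algorithm.}
A \emph{trial} runs \relabel{} with weak decompositions of loss $\beta$ and then \emph{assigns} some vertices to labels. In the following rules, ``labeled'' refers to the end of \relabel. Winners, gaps, and the sets $A_c$ refer to the races of the last stage. Distances and shortest paths are taken in $G'$, the disjoint union of the graphs $G[W]$ with $W\in P_{k-1}$.
\begin{description}
\item[Variant A.] Draw $\rho$ uniformly from $[0,r]$. Assign each vertex $v$ within distance $\rho$ of a labeled vertex to the label $c$ that wins $v$. Add to $S_c$ a shortest path from $v$ to $A_c$.
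\item[Variant B.] Draw $\rho$ uniformly from $[r,2r]$, and draw an independent weak decomposition $P_k$ of $G$ with loss $\beta$ at diameter $r$. Consider each $W'\in P_k$ whose leader $z$ is within distance $r$ of a labeled vertex, and let $c$ win $z$. Assign to $c$ every $v\in W'$ with $\dist_{G'}(v,z)\le\rho$. Add to $S_c$ shortest paths from these vertices to $z$, and from $z$ to $A_c$.
\end{description}

Run $J=\lceil2^k\ln\ln n\rceil$ independent trials. Each vertex keeps the first assignment it receives. The vertices that keep label $c$ from the same trial form a cluster. Its supporting tree is a shortest path tree, rooted at $c$, of that trial's graph $S_c$.

For the remaining vertices, run one independent \emph{fallback} race in $G$ at rate $4\ln n/\Delta$, in which every vertex has its own label. Condition this race on all shifts being at most $\Delta/2$, an event of probability at least $1-1/n$. Group the remaining vertices by their winner $c$. By Lemma~\ref{lem:race}(i), the set of all vertices won by $c$ is spanned by a tree of radius at most $\Delta/2$, which we use as the supporting tree. These trees are vertex-disjoint.

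\paragraph{The Diameter Bound.}
If a cluster of $P_{k-1}$ contains a labeled vertex, then all shifts of its last race are at most $\delta$. Hence a vertex within distance $r$ of a labeled vertex is within distance $r+\delta$ of $A_c$, where $c$ is its winner. So every vertex added to $S_c$ by either variant is joined to $A_c$ inside $S_c$ by a path of length at most $3r+\delta\le2\delta$. By Property~1 of Theorem~\ref{thm:relabel}, $S_c$ has radius at most $(k+2)\delta=\Delta/2$ around $c$.

\paragraph{The Edge Cutting Probability Bound.}
A trial \emph{splits} an edge if it assigns at least one endpoint but does not assign both to the same label.

\begin{lemma}\label{lem:trial}
A trial assigns each vertex with probability at least $2^{-k}$. It splits an edge $e$ with probability at most $q_e$, where $q_e=4\ell_e/r$ in Variant~A and $q_e=2\beta\ell_e/r$ in Variant~B.
\end{lemma}
\begin{proof}
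Variant~A assigns every labeled vertex, so Property~3 with $X=\{v\}$ gives the first claim. For Variant~B, condition on $P_k$ and let $X$ be the fixed path from $v$ to its leader in $P_k$. This path has length at most $r$, so $P_{k-1}$ cuts it with probability at most $1/4$. If $v$ is labeled and $X$ is not cut, then $v$ is assigned. So Property~3 applies again.

For the second claim, $P_{k-1}$ cuts $e=\{u,v\}$ with probability at most $\ell_e/(4r)$. Suppose that it does not, so that $e$ is an edge of $G'$.

In Variant~A, a split then requires one of two events. The first is that $\rho$ falls between the distances of $u$ and $v$ from the set of labeled vertices. This has probability at most $\ell_e/r$. The second is that $u$ and $v$ have different winners. This implies $Z_{2\ell_e}(u)>1$, which has probability at most $2\theta_{k-1}\ell_e=2\ell_e/r$ by Lemma~\ref{lem:race} and~\eqref{eq:theta}.

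In Variant~B, a split requires that $P_k$ cuts $e$, or that $\rho$ falls between the distances of $u$ and $v$ from their common leader. These events have probability at most $\beta\ell_e/r$ and $\ell_e/r$, respectively. Adding up the probabilities in each variant proves the claim.
\end{proof}

An edge $e$ is cut in the output only in two cases. Either the first trial that assigns one of its endpoints splits it, or no trial assigns an endpoint and the fallback race cuts it. By Lemma~\ref{lem:race}, the fallback race cuts $e$ with probability $O(\ell_e\ln n/\Delta)$. By independence,
\[
\Pr[e\text{ is cut}]\le\sum_{j\ge0}(1-2^{-k})^jq_e+(1-2^{-k})^J\cdot O\Big(\frac{\ell_e\ln n}{\Delta}\Big)\le2^kq_e+O\Big(\frac{\ell_e}{\Delta}\Big).
\]
Now apply~\eqref{eq:loss}, noting that $\Phi$ is increasing in $x$ and that $\Phi(\cdot,2x)\le2\Phi(\cdot,x)$. The loss is $O(\Phi(64\beta,\ln n))$ in Variant~A and $O(\beta\,\Phi(64\beta,\ln n/\ln L))$ in Variant~B.

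\paragraph{The Load Bound.}
Variant~A adds a vertex to $S_c$ only if $c$ wins it in the last stage. With Property~2, each vertex therefore lies in at most $k+1$ graphs $S_c$ per trial. In total it lies in at most $J(k+1)+1=\exp(O(\sqrt{\log\log n}))$ supporting trees. This proves part~(a).

Variant~B adds $w$ to $S_c$ only if $\gap_c(w)\le4r$, by Lemma~\ref{lem:race}(i) and~(ii). By~\eqref{eq:theta}, $e^{4r\theta_{k-1}}=e^h=\sqrt L$. Lemma~\ref{lem:race}(iii) and a union bound show that, with probability at least $1/2$, we have $Z_{4r}(w)\le\lceil\sqrt L\ln(2nJ)\rceil$ for all vertices $w$ in the last stage of all trials. In this event, every vertex lies in at most
\begin{equation}\label{eq:load}
J\big(k+1+\lceil\sqrt L\ln(2nJ)\rceil\big)+1
\end{equation}
supporting trees. This is at most $L$ because $L\ge\ln^5n$. We condition on the event, which at most doubles the loss.

For $L\ge\ln^5n$, the better of the two variants proves part~(b). For $\ln n\le L<\ln^5n$, Variant~A has load at most $L$, so it suffices to show that the first term of $\Lambda$ is the smaller one. Write $b=64\beta$, and let $M=b^{(j+1)/2}(\ln n/\ln L)^{1/j}$ be the second term, with its minimizing index $j$. Observation~\ref{obs:phi} gives $M\ge e^{\sqrt{\ln\ln n}}\ge\ln L$. Using the index $j+1$ in the first term,
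\[
\Phi(b,\ln n)^{j+1}\le b^{j(j+1)/2}\ln n=M^j\ln L\le M^{j+1}.
\]
This completes the proof of Theorem~\ref{thm:upper}.

\section{The Lower Bound}\label{sec:lower}

\paragraph{Construction.}
Fix a load $L\ge2$ and integers $s\ge2$, $t\ge1$, and $1\le x\le s$. Put
\[
\ell_i=s^{t-i}\quad(0\le i\le t),\qquad\Delta=x\ell_1,\qquad g_i=\Delta/\ell_i\quad(1\le i\le t).
\]
Let $m=\lceil\log_3(8tL)\rceil$ if $t>1$, and let $m=0$ if $t=1$. Using the Erd\H{o}s--Sachs theorem, choose graphs $H_t,H_{t-1},\dots,H_1$ in this order, and write $N_i$ for the number of vertices of $H_i$.
\begin{itemize}
\item $H_t$ is $4$-regular and has girth at least $2(\Delta+m)+2$.
\item For $i<t$, $H_i$ is $N_{i+1}$-regular and has girth at least $2g_i+2$.
\end{itemize}
Give the edges of $H_i$ length $\ell_i$. Then every ball of radius $\Delta$ in $H_i$ induces a tree. In $H_t$, a ball of radius $j\le\Delta+m$ has $2\cdot3^j-1$ vertices. Writing $B=2\cdot3^\Delta-1$, we get
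\begin{equation}\label{eq:bottom}
N_t\ge3^mB\ge8(t-1)LB.
\end{equation}

Next we define graphs $G_t,\dots,G_1$. Each $G_i$ contains $H_i$, which we call its \emph{core}. Let $G_t=H_t$. For $i<t$, obtain $G_i$ from $H_i$ in two steps.
\begin{enumerate}
\item For each core vertex $b$, add a new vertex $\hat b$, called a \emph{port}, and the edge $\{b,\hat b\}$, called a \emph{gate}.
\item For each core vertex $a$, add a copy $G^a$ of $G_{i+1}$, called a \emph{child}. Join the $N_{i+1}$ core vertices of $G^a$ by a perfect matching to the ports $\hat b$ of the $N_{i+1}$ neighbors $b$ of $a$ in $H_i$.
\end{enumerate}
These gates and matching edges have length $\ell_i$. The terms port, gate, and matching edge of $G_i$ refer only to those added at this level. Finally, obtain $G$ from $G_1$ by joining a new vertex $o$ to all core vertices of $G_1$ with edges of length $2\Delta$.

\paragraph{Weak Decompositions.}
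Each child is close to the core vertex it belongs to. This makes $G$ easy to decompose in the weak sense.

\begin{lemma}\label{lem:weak}
For every $r>0$, the graph $G$ has a deterministic decomposition of weak diameter at most $r$ that cuts only edges longer than $r/(10s)$. In particular, $G$ is $10s$-decomposable and $10s$-padded. Its metric is within a factor $10s$ of an ultrametric.
\end{lemma}
\begin{proof}
We claim that every vertex of $G_i$ is within distance $4\ell_i$ of the core. By downward induction, a vertex of $G^a$ reaches the core of $G^a$ within distance $4\ell_{i+1}\le2\ell_i$. From there, a matching edge and a gate lead to a neighbor of $a$. This proves the claim and shows that all of $G^a$ is within distance $5\ell_i$ of $a$. Likewise, all of $G$ is within distance $4\ell_1+2\Delta\le4\ell_0$ of $o$.

Let $Q_0=\{V\}$, and let $Q_t$ consist of singletons. For $0<i<t$, let $Q_i$ consist of the copies of $G_{i+1}$, with all other vertices as singletons. These decompositions are nested. The decomposition $Q_i$ has weak diameter at most $10\ell_i$ and cuts only edges of length at least $\ell_i$.

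Given $r$, use $Q_i$ for the least $i$ with $10\ell_i\le r$, or $i=t$ if there is none. Either $i=0$ and nothing is cut, or $r<10\ell_{i-1}=10s\ell_i$. This proves the first statement. If $Q_i$ is the first decomposition separating $u$ and $v$, then $\ell_i\le\dist_G(u,v)\le10s\ell_i$. Assigning distance $10s\ell_i$ to such a pair defines the required ultrametric.
\end{proof}

\paragraph{Entering a Child Twice.}
The following lemma is the main point of the construction.

\begin{lemma}\label{lem:gates}
Let $i<t$, and let $T\subseteq G_i$ be a tree of diameter at most $\Delta$ that contains $\gamma$ gates of $G_i$. Then
\[
\sum_{a\in V(H_i)}\big(\comp(T\cap G^a)-1\big)^+\le\gamma.
\]
\end{lemma}
\begin{proof}
Let $F$ be the forest obtained from $T$ by deleting the core vertices of $G_i$. We may assume that $F$ is nonempty. Only gates join the core to the rest of $G_i$, so $\comp(F)\le\max\{1,\gamma\}$.

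Contract each component of each $T\cap G^a$ to a single node. This gives a forest $F'$ with $\comp(F')=\comp(F)$, all of whose edges are matching edges. Then, for each $a$, identify all nodes that come from $G^a$, and call the result $F''$. This step preserves the number of edges. It lowers the number of nodes by exactly the sum in the lemma, which we denote by $\Sigma$.

We claim that $F''$ is a forest. There is exactly one matching edge between $G^a$ and $\hat b$ if $a$ and $b$ are adjacent in $H_i$, and none otherwise. So $F''$ is a subgraph of the bipartite double cover of $H_i$, with the children on one side and the ports on the other. The map $G_i\to H_i$ that sends $a$, $\hat a$, and all of $G^a$ to $a$ does not increase distances. It therefore sends $T$ into a ball of radius $\Delta$, which induces a tree. Thus $F''$ lies in the bipartite double cover of a tree, which consists of two disjoint trees. This proves the claim.

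In a forest, the number of components is the number of nodes minus the number of edges. Hence $1\le\comp(F'')=\comp(F')-\Sigma\le\max\{1,\gamma\}-\Sigma$.
\end{proof}

\begin{lemma}\label{lem:cut}
Consider a random TSD of $G$ with diameter at most $\Delta$ in which every edge has expected load at most $L$. Then some edge of length $1$ is cut with probability at least $1/4$. In particular, the loss is at least $\Delta/4$.
\end{lemma}
\begin{proof}
For a copy $K$ of some $G_i$ in $G$, define its \emph{excess} by
\[
\exc(K)=\sum_C\big(\comp(T_C\cap K)-1\big)^+,
\]
where $C$ ranges over the clusters. No supporting tree contains an edge at $o$, so $\exc(G_1)=0$.

Let $K$ be a copy of $G_i$ with $i<t$, and denote its children by $K^a$. If $T_C\cap K$ has components $T^1,\dots,T^p$, then
\[
\big(\comp(T_C\cap K^a)-1\big)^+\le(p-1)^++\sum_{j=1}^p\big(\comp(T^j\cap K^a)-1\big)^+.
\]
Sum this over all $a$ and $C$, and apply Lemma~\ref{lem:gates} to each $T^j$. We find that $\sum_a\exc(K^a)$ is at most $N_i\exc(K)$ plus the total load of the $N_i$ gates of $K$. So the average of $\Ex[\exc(K^a)]$ over the children is at most $\Ex[\exc(K)]+L$. Descending $t-1$ times, we reach a copy $K$ of $H_t$ with $\Ex[\exc(K)]\le(t-1)L$.

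We count the uncut edges of this copy, cluster by cluster. Each component of $T_C\cap K$ lies in a ball of radius $\Delta$ in $K$. Such a ball has $B$ vertices and induces a tree. If there is only one component, then $C\cap K$ induces a forest, which has at most $|C\cap K|$ edges. If there are $p\ge2$ components, then $|C\cap K|\le pB$, so $C\cap K$ induces at most $2pB\le4(p-1)B$ edges. By~\eqref{eq:bottom}, the expected number of uncut edges of $K$ is at most
\[
N_t+4B\cdot\Ex[\exc(K)]\le N_t+4B(t-1)L\le\tfrac32N_t.
\]
Since $K$ has $2N_t$ edges, all of length $1$, the lemma follows.
\end{proof}

\paragraph{Choice of Parameters.}
It remains to make $\Delta$ as large as the bound of $n$ vertices permits.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Since $|V(G_i)|=N_i(2+|V(G_{i+1})|)$, we have $|V(G)|\le\prod_{i=1}^t2N_i$. The Erd\H{o}s--Sachs bound gives $\ln N_t=O(\Delta+m)$ and $\ln N_i\le4g_i\ln N_{i+1}$. Moreover, $\prod_{i<t}g_i=\Delta^{t-1}s^{-t(t-1)/2}$, and $t\le\Delta$ implies $m=O(\Delta+\ln L)$. Summing a geometric series, we obtain
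\begin{equation}\label{eq:size}
\ln|V(G)|\le c_0\,4^t\,(\Delta+\ln L)\,\Delta^{t-1}s^{-t(t-1)/2}
\end{equation}
for an absolute constant $c_0\ge1$. For $t=1$, the term $\ln L$ may be omitted, since $m=0$.

Let $s=\lceil\beta\rceil$, so that $10s\le15\beta$. Put $\eta=1/(32c_0)$ and $\lambda=\eta\Lambda(\beta,n,L)$. If $\lambda<1$, take $t=x=1$, which gives a graph of constant size with $\Delta>\lambda$. Otherwise, choose $t$ with $s^{t-1}\le\lambda<s^t$, and let $x=\lfloor\lambda/s^{t-1}\rfloor$. Then $\lambda/2\le\Delta\le\lambda$. Use the index $k=t$ in the first term of $\Lambda$ and, if $t>1$, the index $k=t-1$ in the second. This gives, respectively,
\[
\Delta^t\le\eta^ts^{t(t-1)/2}\ln n
\qquad\text{and}\qquad
\Delta^{t-1}\ln L\le\eta^{t-1}s^{t(t-1)/2}\ln n.
\]
So~\eqref{eq:size} is at most $4c_0\eta\ln n$ for $t=1$, and at most $8c_0(4\eta)^{t-1}\ln n$ for $t>1$. In both cases $|V(G)|\le n$. The theorem now follows from Lemmas~\ref{lem:weak} and~\ref{lem:cut}.
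\end{proof}

The construction also explains why Theorem~\ref{thm:upper} needs weak decompositions at more than one diameter. Take $t=2$ and any constant $x$. By~\eqref{eq:size}, we can afford $s=\Theta(\log n)$ and $L=n^{\Omega(1)}$. Then $Q_1$ has loss $10$ at weak diameter $10\Delta/x$, but load $L$ forces loss $\Omega(\log n)$ at diameter $\Delta$.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Take the graph $G$ from the previous proof with $L=2$, for which $\Lambda=\Phi(\beta,\ln n)$. Contract the gates at all levels to obtain $G^\circ$. Define the decompositions $Q_i$ of $G^\circ$ as in Lemma~\ref{lem:weak}. For a cluster $G^a$ of $Q_i$, consider the subgraph formed by $G^a$, the matching edges leaving it, and the core edges at $a$. A shortest path tree of this subgraph rooted at $a$ has radius at most $5\ell_i$, and each edge lies in at most two such subgraphs. For $Q_0$, use a shortest path tree rooted at $o$. As in Lemma~\ref{lem:weak}, this gives TSDs of load at most $2$ and loss $10s\le15\beta$ at every diameter.

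Now consider a random strong decomposition of $G^\circ$ at diameter $\Delta/2$. Shortest path trees of its clusters are vertex-disjoint and have diameter at most $\Delta$. Undo the contractions, giving the gates length $0$. The result is a TSD of load at most $1$. The proofs of Lemmas~\ref{lem:gates} and~\ref{lem:cut} do not use the lengths of the gates. Hence some edge of length $1$ is cut with probability at least $1/4$, and the loss is at least $\Delta/8$.
\end{proof}

\section{Covers and Projected Trees}\label{sec:apps}

\subsection{Strong Covers}

\begin{proof}[Proof of Theorem~\ref{thm:cover}]
Choose $h=\frac12\ln L$, $k$, and $\delta$ as in Variant~B, and run \relabel{} with the padded decompositions. Consider each vertex $v$ that has a label $c$ at the end and whose ball of radius $r$ in $G$ is not cut by $P_{k-1}$. Add the subgraph induced by this ball to $S_c$. The radius of $S_c$ remains at most $k\delta+r\le\Delta/2$, so $V(S_c)$ has strong diameter at most $\Delta$. By Lemma~\ref{lem:race}(ii), the label $c$ has gap at most $2r$ at every added vertex.

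Repeat this independently $J=\lceil2^k\ln(4n)\rceil$ times, and collect all sets $V(S_c)$. Apply Property~3 with $X$ equal to the ball around $v$. It shows that all balls of radius $r$ are covered with probability at least $1-n(1-2^{-k})^J\ge3/4$. As before, the overlap is bounded by~\eqref{eq:load} with probability at least $1/2$. For the present $J$, this bound is $\sqrt L\,(\ln n)^{2+o(1)}\le L$. Thus both events can occur together, and the padding $\Delta/r$ is bounded by~\eqref{eq:loss}.

For the lower bound, take $G$ and $\Delta$ from Theorem~\ref{thm:lower}. By Lemma~\ref{lem:weak}, $G$ is $15\beta$-padded. Suppose that it has a strong cover with diameter $\Delta/2$, padding $\lambda$, and overlap $L$. Take the decomposition of Lemma~\ref{lem:weak} for $r=\Delta/(2\lambda)$. For each cluster, choose a set of the cover that contains it. Merge the clusters that chose the same set, and support their union by a shortest path tree of that set. This TSD has diameter at most $\Delta$, load at most $L$, and loss $30\beta\lambda$. Hence $\beta\lambda=\Omega(\Lambda(\beta,n,L))$, and $\Lambda(\beta,n,L)\ge\Phi(\beta,\kappa)$.
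\end{proof}

\subsection{Projected Trees}

A \emph{projected tree}~\cite{BEL20} of $G$ is a tree $T$ with $V\subseteq V(T)$, together with a map from $T$ to $G$ that fixes $V$ and sends each edge to an edge of the same length. Its load is the largest number of preimages of an edge of $G$. The \emph{stretch} of $e=\{u,v\}$ is $\dist_T(u,v)/\ell_e$. Spanning trees are projected trees of load $1$.

\begin{corollary}\label{cor:projected}
Let $G$ be the graph of Theorem~\ref{thm:lower}, whose metric is within a factor $15\beta$ of an ultrametric. In every random projected tree of $G$ with load at most $L$, some edge has expected stretch $\Omega(\Lambda(\beta,n,L))$.
\end{corollary}
\begin{proof}
Suppose that every edge has expected stretch at most $\alpha$. Root $T$, and cut it at all depths congruent to a uniformly random offset modulo $\Delta/2$. Every piece has radius at most $\Delta/2$ around its top vertex. Two vertices $u,v$ are separated with probability at most $2\dist_T(u,v)/\Delta$. Let the vertices of $V$ in a piece form a cluster. Support it by a shortest path tree of the image of the piece, rooted at the image of the top vertex. This TSD has diameter at most $\Delta$, load at most $L$, and loss $2\alpha$. Lemma~\ref{lem:cut} gives $\alpha\ge\Delta/8$.
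\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{Decompositions with Supporting Trees.}
Becker, Emek, and Lenzen~\cite{BEL20} construct TSDs with load and loss $O(\log n)$ from approximate shortest path computations. Our way of completing a partial clustering by repetition follows theirs. Rozho\v{n} and Ghaffari~\cite{RG20} use Steiner trees of low congestion in network decomposition. Low-congestion shortcuts~\cite{GH16} address a similar problem for a partition that is given in advance. Later algorithms based on approximate distances achieve strong diameter, with polylogarithmic loss deterministically~\cite{REGH22} and with loss $O(\log n)$ using randomness~\cite{DGHSW25}. Our bounds concern what is achievable at all, and we make no claim about distributed running time.

\paragraph{Weak versus Strong Diameter.}
The closest general transformations are those of Awerbuch, Berger, Cowen, and Peleg~\cite{ABCP96} and of Chang and Ghaffari~\cite{CG21}. They produce disjoint clusters of strong diameter, but lose at least a factor $\log n$ in the diameter. Hence they do not improve on the bound for general graphs.

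The closest separation is due to Filtser~\cite{Fil20}. It concerns sparse partitions, in which every small ball must meet few clusters: trees have weak sparse partitions with constant parameters, but not strong ones. This does not carry over to edge cutting probabilities, since trees have strong decompositions of constant loss.

\paragraph{Graphs with Sublogarithmic Loss.}
Weak loss $O(\log p)$ is known for $K_p$-minor-free graphs~\cite{CF25}, and constant weak loss is known for string graphs~\cite{DRSW26}. Euclidean metrics have weak loss $O(\sqrt{\log n})$, by~\cite{CCGGP98} and dimension reduction. Such bounds pass to every graph whose metric is within a constant factor of one of these. For example, Theorem~\ref{thm:upper} gives load $(\log n)^{o(1)}$ and loss $O(\log^{3/4}n)$ for every constant-stretch spanner of a Euclidean point set, in any dimension.

Sublogarithmic bounds for strong diameter rely on further structure. Filtser~\cite{Fil19} obtains loss $O(\log\tau)$ from a net with at most $\tau$ points near any vertex, and path separators are used in~\cite{DGHSW25}. Our routine rests on the same principle that the loss is logarithmic in the number of competitors, but it reduces this number using weak decompositions alone. Conroy and Filtser~\cite{CF25} turn sparse covers into weak padded decompositions. Theorem~\ref{thm:cover} goes in the other direction and gains strong diameter.

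\paragraph{Tree Embeddings.}
A recent preprint of Hajiaghayi~\cite{Haj26} obtains random spanning trees of expected stretch $O(\log n)$. So restricting the load of a tree embedding costs only a constant factor in the worst case over all graphs. Corollary~\ref{cor:projected} shows that on individual graphs, the gap between dominating trees and projected trees is unbounded for every load $n^{o(1)}$.

\end{document}
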